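# DECIDING WHEN GRAPH NEURAL NETWORKS CAN COUNT SUBSTRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing graph neural networks (GNNs) cannot count most patterns in the worst case, yet they count them correctly on many graphs. Existing explanations give sufficient conditions. We characterize, for every pattern, target graph and depth, when the count is *determined*, meaning that all graphs that a GNN cannot tell from the target have the same count. We prove that at unrestricted depth every ambiguity has a witness of constant size: if some indistinguishable graph has a different count, then so does one obtained by editing a number of edges that depends only on the pattern. At bounded depth witnesses can be large, but for each fixed pattern we still decide determinacy in deterministic polynomial time. This yields a polynomial-size GNN, independent of any dataset, that recognizes exactly the inputs with a determined count and counts correctly on all of them. For connected patterns in graphs of bounded degree, the optimal counting error is, up to constant factors, the number of disjoint small witnesses. In contrast, deciding whether the mere presence of a fixed pattern is determined is coNP-complete.

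## 1 INTRODUCTION

Counts of rings, chains and functional groups are among the most useful descriptors of a graph, and the ability to compute them is a standard test for graph neural networks (GNNs). Message passing GNNs see no more than the Weisfeiler–Leman (WL) algorithm does (Morris et al., 2019; Xu et al., 2019), and so they fail this test for most patterns (Chen et al., 2020).

Pellizzoni et al. (2025) observed that these networks nevertheless count accurately on molecular data. They explained this through sufficient conditions on the targets: WL tells the graphs apart, or its colors identify the ego-nets, or the occurrences of a tree pattern are *quite-colorful*. They left open what governs exact or approximate counting when colors repeat within an occurrence.

We address the underlying question: *given a pattern, a graph and a depth, does message passing have enough information to count the pattern in that graph, and if not, how large is the unavoidable error?* As Table 1 shows, exact answers were known only after quantifying over all patterns or over all targets. The remaining case asks about a family of indistinguishable graphs that can be exponentially large.

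Table 1: Characterizations of when WL determines subgraph counts.

| | All target graphs | A given target graph |
|---|---|---|
| **All patterns** | impossible | Kiefer et al. (2015); Arvind et al. (2017) |
| **A given pattern** | Arvind et al. (2020); Chen et al. (2020); Zhang et al. (2024) | **this work, at every depth** |

Our results cover both induced and non-induced counts. We:

(1) Prove that a count is determined by WL if and only if no WL-preserving edit of constant size changes it, with no assumption on the target graph (Theorem 1);

(2) Decide determinacy at every depth in polynomial time (Theorem 2), and build a polynomial-size GNN that certifies its count whenever a guarantee is possible (Theorem 3);

(3) Characterize the optimal error on bounded-degree graphs up to a constant factor (Theorem 4), and show that computing it exactly is NP-hard (Theorem 5).

### 1.1 RELATED WORK

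**Subgraph counting and GNNs** Arvind et al. (2020) found the patterns whose counts are WL-invariant on all graphs, and Chen et al. (2020) treated induced counts. Neuen (2024), Lanzinger & Barceló (2024) and Zhang et al. (2024) extended the worst-case theory to stronger models. The closest work to ours is Pellizzoni et al. (2025), who moved the assumptions from the pattern to the targets.

**Graphs identified by WL** Kiefer et al. (2015) and Arvind et al. (2017) characterized the *amenable* graphs, which WL distinguishes from all others, and recognized them efficiently. Lichter et al. (2025) study this problem in higher dimensions. These results do not say which counts remain determined when identification fails.

**Graphs with prescribed degrees** WL classes can be described by degree constraints (see, e.g., Stamm et al., 2023). Properties forced by a degree sequence have traditionally been studied one at a time (Rao, 1981), and Barrus (2018) characterized the forced edges. Our results handle all bounded-degree polynomials in the edge indicators at once. Our dynamic program borrows basis propagation from Tzeng (1992) and Raz & Shpilka (2005).

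## 2 PRELIMINARIES

Graphs are finite and simple, with node labels from a fixed finite alphabet. The target $G$ has node set $V$, with $n=|V|\ge2$. For a set $Z$ of node pairs, $G\triangle Z$ is obtained by toggling every pair of $Z$ between edge and non-edge.

**Counting functions** A *counting function* of a pattern $P$ with $k$ nodes maps a graph to the number of label-preserving subgraph isomorphisms, or of induced subgraph isomorphisms, from $P$ into it. A function on graphs with labeled node set $V$ has *degree at most $d$* if it is a polynomial of degree at most $d$ in the edge indicators. We can take $d=|E_P|$ for non-induced counts and $d=\binom k2$ for induced counts. Throughout, $d\geq1$.

**The Weisfeiler–Leman algorithm** The color $\mathrm{WL}^0(G,v)$ is the label of $v$. The color $\mathrm{WL}^{t}(G,v)$ consists of $\mathrm{WL}^{t-1}(G,v)$ and the multiset of the round-$(t-1)$ colors of the neighbors of $v$. For $\ell\geq1$ we write $G\equiv_\ell H$ if the multisets of round-$\ell$ colors agree, and $G\equiv_\infty H$ if this holds for all $\ell$. The partition of $V$ into color classes is stable after $n-1$ rounds.

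**Graph neural networks** An $\ell$-layer message passing GNN gives equal outputs on $G$ and $H$ whenever $G\equiv_\ell H$ (Morris et al., 2019; Xu et al., 2019). Our negative results use only this fact. Our construction uses the architecture
$$h_v^t=\mathrm{mlp}_t\Big(h_v^{t-1}\,\Big\|\sum_{u\in\mathcal N(v)}h_u^{t-1}\Big),\qquad h_G=\mathrm{mlp}\Big(\sum_{v\in V}h_v^\ell\Big),$$
with one-hot input labels, ReLU activations and exact arithmetic.

## 3 SMALL WITNESSES FOR AMBIGUOUS COUNTS

**Definition 1.** *A counting function $f$ is $\ell$-determined at $G$ if $f(H)=f(G)$ for all $H\equiv_\ell G$. Its optimal error at $G$ is*
$$\mathrm{err}_\ell(f,G)=\tfrac12\Big(\max_{H\equiv_\ell G}f(H)-\min_{H\equiv_\ell G}f(H)\Big).$$

This is the smallest worst-case error that an $\ell$-layer GNN can have on the class of $G$.

Call the color classes of $\mathrm{WL}^{\ell-1}$ in $G$ *cells*, using the stable classes when $\ell=\infty$. Let $\deg_Y(v)$ be the number of $G$-neighbors of $v$ in the cell $Y$. Let $\mathcal R$ be the set of graphs on the labeled node set $V$ in which every node $v$ has exactly $\deg_Y(v)$ neighbors in every cell $Y$. The following description is standard.

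**Lemma 1.** *$H\equiv_\ell G$ if and only if $H$ is isomorphic to a member of $\mathcal R$.*

**Definition 2.** *A set $Z$ of node pairs is a witness for $f$ if $G\triangle Z\in\mathcal R$ and $f(G\triangle Z)\ne f(G)$. The spread $s$ is the maximum of $\deg_Y(u)-\deg_Y(u')$ over all cells $X,Y$ and nodes $u,u'\in X$.*

By Lemma 1, a count is determined exactly when it has no witness. A priori, a witness might have to rewire the entire graph. Our first result shows that it does not.

**Theorem 1.** *If a function of degree at most $d$ has a witness, it has one with at most $6d(24d+s+6)$ pairs. In particular, a counting function is $\infty$-determined at $G$ if and only if it has no witness with at most $180d^2$ pairs.*

The second statement follows from the first because the stable partition has spread zero. Its bound is independent of the size, degrees and symmetries of $G$.

The proof considers a smallest witness. Since $f$ has degree at most $d$, this witness cannot be shortened in $d+1$ disjoint ways. On the other hand, along a long alternating trail that cannot be shortened, node degrees must increase. The spread limits this increase.

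A promise on the input can exclude indistinguishable graphs with other counts. Theorem 1 shows that such a promise must exclude small perturbations of its own members.

**Corollary 1.** *If a counting function is not $\infty$-determined at $G$, then every GNN, of any depth, miscounts on some graph within $180d^2$ edge edits of $G$.*

Indeed, the GNN gives the same output on $G$ and $G\triangle Z$.

**An example** The stable class of unlabeled decalin, two fused hexagons, contains one other graph: two pentagons joined by an edge. A witness of four pairs turns one into the other and changes the number of hexagons. The number of five-node paths is determined, because in both graphs these paths are exactly the non-backtracking walks of length four. Yet decalin is not amenable, its colors do not identify the radius-two ego-nets in this class, and some of the paths are not quite-colorful.

At bounded depth, the dependence on the spread cannot be removed.

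**Proposition 1.** *There are a four-node pattern and arbitrarily large graphs at which its count is not $1$-determined, but every witness has at least $n-2$ pairs.*

## 4 DECIDING DETERMINACY AT EVERY DEPTH

Theorem 1 gives a polynomial-time test whenever the spread is bounded. In general, Proposition 1 rules out a search through small edits. We show instead that a smallest witness can be built while violating only a few degree constraints at any time.

### 4.1 A DYNAMIC PROGRAM FOR TEST SETS

The *imbalance* $\partial Z$ of a set of pairs has one coordinate for each node $v$ and cell $Y$. This coordinate is the number of edges of $G$ minus the number of non-edges of $G$ among the pairs $vw\in Z$ with $w\in Y$. Thus $G\triangle Z\in\mathcal R$ if and only if $\partial Z=0$.

A *block* consists of all pairs between two cells $X,Y$, which may coincide. We list all node pairs as $e_1,\dots,e_N$, one block after another. Within a block, we go through the nodes of $X$ in nondecreasing order of $\deg_Y$, and for each node list its pairs that have not yet appeared. Put $K=550d^2$. A set $Z$ is *thin* if
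$$\|\partial(Z\cap\{e_1,\dots,e_j\})\|_1\le K\qquad\text{for all }j.$$

**Lemma 2.** *Every smallest witness of a function of degree at most $d$ is thin.*

There can be exponentially many thin sets. However, $f(G\triangle Z)$ is a linear function of the vector
$$\varphi(Z)=\big(\mathbb 1[F\subseteq Z]\big)_{|F|\le d},$$
where $F$ ranges over sets of pairs. It therefore suffices to keep a basis for each imbalance.

**Algorithm 1:** TEST-SET$(G,\ell,d)$

```
1  B[0] = {∅}; all other entries of B are empty
2  for j = 1, ..., N do
3      for each integer vector β with ‖β‖₁ ≤ K do
4          C = B[β] ∪ { Z ∪ {e_j} : Z ∈ B[β − ∂{e_j}] }
5          B'[β] = a subfamily of C whose φ-vectors are a basis of span φ(C)
6      B = B'
7  return {G} ∪ { G △ Z : Z ∈ B[0] }
```

**Theorem 2.** *For every $G$, $d$ and $\ell\in\{1,2,\dots,\infty\}$, Algorithm 1 runs in time $n^{O(d^2)}$ and returns a set $\mathcal T\subseteq\mathcal R$ of at most $n^{2d}$ graphs. A function of degree at most $d$ is constant on $\mathcal R$ if and only if it is constant on $\mathcal T$. Hence, for each fixed pattern, $\ell$-determinacy is decidable in deterministic polynomial time, with $G$ and $\ell$ as input.*

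One test set serves all patterns of a given size. For a single pattern, randomization brings the cost within a fixed polynomial factor of brute-force counting.

**Proposition 2.** *For a fixed $k$-node pattern, $\ell$-determinacy is decidable with one-sided error in time $O(n^{k+c})$, where $c$ is an absolute constant.*

### 4.2 GRAPH NEURAL NETWORKS CAN CERTIFY THEIR COUNTS

Determinacy depends only on the class of $G$. A GNN can therefore run the test on any member of that class.

**Theorem 3.** *Fix a counting function $f$. For all $n$ and $\ell\le n$ there is an $\ell$-layer GNN with $n^{O(1)}$ parameters that, on every graph $G$ with at most $n$ nodes, outputs a bit and an estimate $\hat f$. The bit is $1$ if and only if $f$ is $\ell$-determined at $G$, and*
$$|\hat f-f(G)|\le2\,\mathrm{err}_\ell(f,G).$$

Taking $\ell=n$ covers unrestricted depth. No $\ell$-layer GNN whose certified answers are always correct can certify any further graph.

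**Comparison with previous work** The networks of Pellizzoni et al. (2025) are built for a promised set of targets. Their size bounds grow with the number of graphs or of truncated universal covers in that set. The network of Theorem 3 has polynomial size and needs no promise. Its encoding uses familiar tools: power sums (Zaheer et al., 2017), hashing (Aamand et al., 2022), and reconstruction of a graph from its colors (Rosenbluth & Grohe, 2025). The new ingredient is the exact test.

### 4.3 EXTENSIONS

**Few possible counts** Suppose $f$ takes the values $c_1,\dots,c_r$, with $r\le t$, on the test set for degree $dt$. Then $\prod_i(f-c_i)$ vanishes on the test set and hence on $\mathcal R$, so these are all the possible values. Taking $t=\lfloor2\varepsilon\rfloor+1$ decides whether $\mathrm{err}_\ell(f,G)\le\varepsilon$ in polynomial time for each fixed $\varepsilon$.

**Node-level functions** Theorems 1 and 2 do not require invariance under isomorphism, so they apply to rooted counts. If $G$ has maximum degree $\Delta$, they apply to every function of the radius-$r$ ego-net of a node $v$. To see this, apply Möbius inversion over the edge sets of maximum degree at most $\Delta$ in which every node is within distance $r$ of $v$. On $\mathcal R$, this expresses the function as a polynomial of degree at most $\Delta(\Delta+1)^r$.

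## 5 THE OPTIMAL ERROR OF APPROXIMATE COUNTING

We now turn to counts that are not determined. On bounded-degree graphs, small witnesses account for the entire error, up to a constant factor.

**Theorem 4.** *Let $f$ be a counting function of a connected $k$-node pattern, let $G$ have maximum degree at most $\Delta$, and put $\rho=6d(24d+\Delta+6)$. At any depth $\ell$, take an inclusion-maximal family of node-disjoint witnesses with at most $\rho$ pairs each, and let $\nu$ be its size. Then*
$$\frac{\nu}{4\rho(\Delta+1)^{k-1}}\ \le\ \mathrm{err}_\ell(f,G)\ \le\ 8k\rho(\Delta+1)^{k+1}\,\nu .$$

The constants do not depend on $n$ or $\ell$, and a maximal family can be found greedily in polynomial time. Repeated colors thus matter only to the extent that they permit many disjoint small edits that change the count.

The same quantity measures how much node individualization is needed, a resource studied by Pellizzoni et al. (2024). Let $\iota$ be the least number of nodes that must receive distinct marks for $f$ to become $\ell$-determined. The marks are visible to WL and ignored by $f$.

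**Corollary 2.** *In the setting of Theorem 4, with $\ell$ finite, $\nu/(\Delta+1)^{\ell-1}\le\iota\le(\Delta+1)\rho\nu$. For fixed pattern, degree and depth, $\iota=\Theta(\mathrm{err}_\ell(f,G))$.*

Finally, determinacy of presence is harder to decide than determinacy of the count, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *There is a fixed connected pattern $P$ for which it is coNP-complete to decide whether every $H\equiv_\infty G$ contains $P$. For its non-induced counting function, computing $\mathrm{err}_\infty(f,G)$ is NP-hard. Both statements hold for graphs of maximum degree at most seven.*

## 6 DISCUSSION AND CONCLUSIONS

We have given a necessary and sufficient condition, checkable in polynomial time, for message passing to determine the count of a given pattern in a given graph. On bounded-degree graphs, the same witnesses govern exact counting, approximate counting and the need for node identifiers.

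These results concern guarantees that hold without assumptions on the data. A trained network can also be accurate because its training distribution favors one member of an ambiguous class, and we make no claim about training. The deterministic running time has a large exponent, which we have not optimized. Natural next questions are whether $O(d)$ pairs suffice in Theorem 1 at spread zero, and whether Theorem 2 survives when the competing graphs must be connected or planar.

# A PROOFS

## A.1 SECTION 3

*Proof of Lemma 1.* Let $H\in\mathcal R$. Every color class of $G$ before round $\ell$ is a union of cells. Induction on $t$ therefore gives $\mathrm{WL}^t(H,v)=\mathrm{WL}^t(G,v)$ for all $v$ and all finite $t\le\ell$.

Conversely, let $H\equiv_\ell G$ with $\ell$ finite. Identify the node sets by a bijection that preserves round-$\ell$ colors. These colors record the label of a node, its cell, and its number of neighbors in every cell. Hence $H\in\mathcal R$. For $\ell=\infty$, use round $n$. ☐

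The proof of Theorem 1 works for an arbitrary partition of $V$ into cells. We use this generality in Section A.3.

**Circuits** A *circuit* relative to $G$ is a closed trail $u_0v_0u_1v_1\cdots u_{m-1}v_{m-1}u_0$ of distinct pairs, with indices modulo $m$, such that:

- the $u_i$ are distinct nodes of a cell $X$, and the $v_i$ are distinct nodes of a cell $Y$;
- every $u_iv_i$ is an edge of $G$, and every $v_iu_{i+1}$ is a non-edge.

If $X=Y$, some $u_i$ may equal some $v_j$. The two pairs $u_iv_i$ and $v_iu_{i+1}$ form *step* $i$. A circuit has imbalance zero and at most four pairs at each node. Its reversal is again a circuit, with the roles of the $u_i$ and $v_i$ exchanged.

Every $Z$ with $\partial Z=0$ is a disjoint union of circuits. Indeed, at each node and within each block, match the edges of $G$ in $Z$ with the non-edges in $Z$. Following these matchings splits $Z$ into closed alternating trails. A trail with $u_i=u_j$ or $v_i=v_j$ for $i\ne j$ splits into two shorter ones.

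Now let $f$ have degree at most $d$. Fix a smallest witness $Z$ and a decomposition of it into circuits. A *shortcut* is a set $R$ of pairs such that
$$\partial(R\cap Z)=\partial(R\setminus Z)\qquad\text{and}\qquad|R\cap Z|>|R\setminus Z|.$$

**Lemma 3.** *There are at most $d$ pairwise disjoint shortcuts.*

*Proof.* Suppose $R_1,\dots,R_{d+1}$ are disjoint shortcuts. For $t\in\{0,1\}^{d+1}$ let
$$Z_t=Z\triangle\bigcup_{i:\,t_i=1}R_i,\qquad g(t)=f(G\triangle Z_t)-f(G).$$
For $t\ne0$ we have $\partial Z_t=0$ and $|Z_t|<|Z|$, so $g(t)=0$ by minimality. Every edge indicator of $G\triangle Z_t$ is affine in $t$, so $g$ has degree at most $d$. Each of its monomials omits a variable, which gives $\sum_t(-1)^{|t|}g(t)=0$. Thus $g(0)=0$, although $Z$ is a witness. ☐

Each circuit of $Z$ is a shortcut. Hence there are at most $d$ circuits, and each node lies in at most $4d$ pairs of $Z$.

Fix an integer $L\ge24d+5$. Call a circuit *long* if it has more than $L+1$ steps. The other circuits have at most $d(L+1)$ steps in total.

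**Lemma 4.** *Let $h\in\{L,L+1\}$ and orient the circuits arbitrarily. For all but at most $2d(L+1)$ positions $i$, counted over all long circuits,*
$$\deg_Y(u_{i+h})-\deg_Y(u_i)\ge L-24d-4>0,$$
*where $Y$ is the cell containing the $v$-nodes of the circuit.*

*Proof.* Call a shortcut $R$ a *bypass* if $|R\setminus Z|\le2$ and $R\cap Z$ consists of at most $2L+2$ consecutive pairs of one circuit. Let $B$ be the union of a maximal family of disjoint bypasses. Every bypass meets $B$, and by Lemma 3 the family has at most $d$ members. Call a pair *free* if it lies outside $Z\cup B$. Each node lies in at most $4d+2d=6d$ pairs that are not free.

The *window* at position $i$ consists of steps $i,\dots,i+h-1$. A bypass meets at most $L+2$ consecutive steps, and so at most $L+h+1\le2(L+1)$ windows. It suffices to prove the inequality for a window that avoids $B$.

Put $p=u_i$ and $q=u_{i+h}$. These nodes are distinct because the circuit is long. Call $w\in Y$ *good* if $w\notin\{p,q\}$ and both $pw$ and $qw$ are free. At most $12d+2$ nodes of $Y$ are not good. We make two observations about adjacency in $G$.

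*(a) No good node is adjacent to $p$ but not to $q$.* For such a node $w$, the set $\{pw,wq\}$ would have the same imbalance as the window. Their union would be a bypass that avoids $B$.

*(b) Every good $v_t$ with $i\le t<i+h$ is adjacent to $q$ but not to $p$.* Since $pv_i$ and $v_{i+h-1}q$ belong to $Z$, we have $i<t<i+h-1$. If $pv_t$ were an edge, it would have the same imbalance as the segment $u_iv_i\cdots u_tv_t$. If $v_tq$ were a non-edge, it would have the same imbalance as the segment $v_tu_{t+1}\cdots u_{i+h}$. Both segments have at least three pairs, so either case gives a bypass that avoids $B$.

Now sum the contributions of the nodes of $Y$ to $\deg_Y(q)-\deg_Y(p)$. By (b), at least $h-(12d+2)$ nodes contribute $1$. By (a), no good node contributes negatively. Each remaining node contributes at least $-1$. The sum is therefore at least $h-24d-4$. ☐

*Proof of Theorem 1.* Take $L=24d+s+5$. The inequality of Lemma 4 would give a degree difference of at least $s+1$ within a cell, so it fails at every position. The long circuits thus have at most $2d(L+1)$ steps in total. Including the other circuits,
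$$|Z|\le2\cdot3d(L+1)=6d(24d+s+6).$$
For $s=0$ this is at most $180d^2$. ☐

*Proof of Proposition 1.* We use a perturbed half graph, of the kind studied by Erdős et al. (2021). Take nodes $w_1,\dots,w_{2m}$ with $m\geq2$, labeled $x$ at odd indices and $y$ at even indices. Draw arcs $w_i\to w_{i+1}$, and arcs $w_j\to w_i$ whenever $j-i\ge3$ is odd. The edges of $G$ are the arcs that go from label $x$ to label $y$. Attach a leaf labeled $a$ to $w_1$ and a leaf labeled $b$ to $w_{2m}$. Let $P$ be the path with labels $a,x,y,b$.

At depth one the cells are the label classes, and only the block between $x$ and $y$ can change. The count of $P$ is then the indicator of the pair $w_1w_{2m}$. Circuits are exactly the directed cycles. An arc increases the index by at most one, so the only directed cycle through $w_{2m}\to w_1$ has $2m=n-2$ arcs. This cycle is a witness, and every witness contains it. ☐

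## A.2 SECTION 4

*Proof of Lemma 2.* Use the notation of Section A.1 with $L=24d+5$, and consider a prefix of the list of pairs. Completed blocks contribute no imbalance. In the current block, between $X$ and $Y$, first suppose that the prefix contains exactly the pairs meeting an initial segment $T$ of the sorted cell $X$.

Nodes of $T$ have imbalance zero. A passage $a,w,b$ of a circuit through a node $w\notin T$ contributes $\pm(\mathbb 1_T(a)-\mathbb 1_T(b))$ at $w$. So the norm of the imbalance is at most the total number of changes in the cyclic sequences $\mathbb 1_T(u_i)$ and $\mathbb 1_T(v_i)$, over the circuits of this block.

Orient these circuits so that $u_i\in X$, and put $b_i=\mathbb 1_T(u_i)$. Let $h\in\{L,L+1\}$. Since $X$ is sorted by degree, Lemma 4 shows that $b_{i+h}>b_i$ at no more than $2d(L+1)$ positions of long circuits. On a cyclic sequence, $b_{i+h}>b_i$ and $b_{i+h}<b_i$ occur equally often. Hence $b_{i+h}\ne b_i$ at no more than $4d(L+1)$ such positions.

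If $b_i\ne b_{i+1}$, then $b_i\ne b_{i+L+1}$ or $b_{i+1}\ne b_{i+1+L}$. Long circuits therefore contribute at most $8d(L+1)$ changes, and the other circuits at most $d(L+1)$. The $v$-sequences contribute nothing if $X\ne Y$. If $X=Y$, they satisfy the same bound by reversal. The norm is thus at most $18d(L+1)\le540d^2$.

An arbitrary prefix additionally contains some pairs at one more node. At most $4d$ of these belong to $Z$, so the norm is at most $540d^2+8d\le K$. ☐

*Proof of Theorem 2.* Let $\mathcal Z_{j,\beta}$ be the family of thin subsets of $\{e_1,\dots,e_j\}$ with imbalance $\beta$. We claim that after iteration $j$, the family $B[\beta]$ is contained in $\mathcal Z_{j,\beta}$ and its $\varphi$-vectors have the same span. This holds for $j=0$. For $\|\beta\|_1\le K$ we have
$$\mathcal Z_{j,\beta}=\mathcal Z_{j-1,\beta}\cup\{Z\cup\{e_j\}:Z\in\mathcal Z_{j-1,\beta-\partial\{e_j\}}\}.$$
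Adding $e_j$ acts linearly on $\varphi$, since $\varphi(Z\cup\{e_j\})_F=\varphi(Z)_{F\setminus\{e_j\}}$. The claim follows by induction. In particular, $\mathcal T\subseteq\mathcal R$.

Write $f(G\triangle Z)-f(G)=\lambda(\varphi(Z))$ with $\lambda$ linear. If $f$ is not constant on $\mathcal R$, Lemma 2 shows that $\lambda$ does not vanish on $\varphi(\mathcal Z_{N,0})$. Then it does not vanish on $\varphi(B[0])$, so $f$ is not constant on $\mathcal T$.

The vectors have at most $(N+1)^d<n^{2d}$ coordinates, which bounds the size of every basis. There are at most $(2n^2+1)^K$ imbalances. Each update is a rank computation on $0/1$ vectors over $\mathbb Q$. The total time is $n^{O(d^2)}$. ☐

*Proof of Proposition 2.* We combine the reduction of Tutte (1954) with the randomized matching test of Lovász (1979). Build an auxiliary graph as follows. For each pair $e=uv$, create nodes $e_u,e_v$ joined by an edge $\bar e$. For each node $v$ and cell $Y$, create $\deg_Y(v)$ further nodes, each adjacent to all $e_v$ with $e=vw$ and $w\in Y$. A perfect matching $M$ defines a graph $H_M\in\mathcal R$ whose non-edges are the pairs $e$ with $\bar e\in M$. Every member of $\mathcal R$ arises in this way.

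Give each auxiliary edge its own variable. The Pfaffian of the resulting Tutte matrix is $\mathrm{Pf}(y)=\sum_M\mathrm{sgn}(M)y^M$. Different matchings give different monomials. Hence $f$ is determined if and only if
$$Q(y)=\sum_M\mathrm{sgn}(M)\big(f(H_M)-f(G)\big)y^M$$
is the zero polynomial.

Write $f-f(G)=\sum_Fc_F\prod_{e\in F}(1-x_e)$ in the edge indicators $x_e$. There are $O(n^k)$ terms, each with $|F|\le d$. Inclusion–exclusion gives
$$Q(y)=\sum_Fc_F\sum_{F'\subseteq F}(-1)^{|F'|}\,\mathrm{Pf}(y)\big|_{y_{\bar e}=0\text{ for }e\in F'}.$$
So $Q$ can be evaluated using $O(n^k)$ Pfaffians of order $O(n^2)$. Its degree is at most $n^2$. By the Schwartz–Zippel lemma, if $Q\ne0$, then evaluation at independent uniform integers in $[1,2n^2]$ is nonzero with probability at least $1/2$. ☐

*Proof of Theorem 3.* On integers, $\mathbb 1[x\ge a]=\mathrm{ReLU}(x-a+1)-\mathrm{ReLU}(x-a)$. Polynomial-size ReLU networks can thus extract polynomially many binary digits and simulate polynomial-size Boolean circuits. It suffices to describe updates and a readout computable by such circuits.

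Sum aggregation can transmit a multiset of at most $n$ integers. Each integer $c$ is sent as $(1,c,\dots,c^n)$. Newton's identities and integer root finding then recover the multiset in polynomial time. In the first layer, the one-hot labels serve this purpose directly.

We maintain codes $c^t(v)<2^b$ that, within every graph on at most $n$ nodes, induce the same partition as $\mathrm{WL}^t$. Initially these are the labels. In round $t$, node $v$ forms a record containing its label, its code $c^{t-1}(v)$, and the sorted list of its neighbors' codes. The record is an integer with $O(nb)$ binary digits. Two nodes of one graph have equal records exactly when their round-$t$ colors agree.

Over all graphs and node pairs, there are $2^{O(n^2)}$ nonzero differences between records, each with $O(nb)$ prime factors. If $b$ is a sufficiently large constant multiple of $n^2$, some prime below $2^b$ divides none of them. Fix such a prime for round $t$, and let $c^t(v)$ be the record modulo that prime.

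The readout receives the multiset of unreduced round-$\ell$ records. Up to renaming nodes, these give the labels, the cells and all values $\deg_Y(v)$. A perfect matching in the auxiliary graph of Proposition 2 then gives a graph $H\equiv_\ell G$. The readout outputs $\hat f=f(H)$ and applies Theorem 2 to $H$. Both assertions follow because $G$ and $H$ belong to the same class. ☐

## A.3 SECTION 5

*Proof of Theorem 4.* Every node of a witness lies in at least two of its pairs. Each witness in the family therefore has at most $\rho$ nodes. All graphs in $\mathcal R$ have maximum degree at most $\Delta$.

*Lower bound.* At least $\nu/2$ witnesses change $f$ in the same direction, each by at least one. At most $\rho(\Delta+1)^{k-1}$ nodes are within $G$-distance $k-1$ of a given witness. We can thus greedily choose
$$t\ge\frac{\nu}{2\rho(\Delta+1)^{k-1}}$$
of these witnesses, $Z_1,\dots,Z_t$, whose node sets have pairwise $G$-distance at least $k$.

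Let $U$ be $G$ with all pairs of all the $Z_i$ added as edges. A $k$-node set that is connected in $U$ meets the nodes of at most one $Z_i$. Otherwise, a shortest path inside it between two different witnesses would use only edges of $G$ and have length at most $k-1$.

Whichever witnesses we apply, every occurrence of $P$ lies on such a connected set. Their effects therefore add:
$$f\Big(G\triangle\bigcup_iZ_i\Big)-f(G)=\sum_i\big(f(G\triangle Z_i)-f(G)\big).$$
The graph on the left belongs to $\mathcal R$, so $\mathrm{err}_\ell(f,G)\ge t/2$.

*Upper bound.* Let $S$ be the set of nodes of the family, so $|S|\le\rho\nu$. Let $\mathcal R_S$ consist of the members of $\mathcal R$ that agree with $G$ on every pair meeting $S$.

We first show that $f$ is constant on $\mathcal R_S$. Fixing the pairs that meet $S$ leaves a polynomial of degree at most $d$ on graphs over $V\setminus S$. The restricted cells have spread at most $\Delta$ in $G-S$. If $f$ were not constant on $\mathcal R_S$, Theorem 1 would give a witness with at most $\rho$ pairs that avoids $S$. This contradicts maximality.

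Now take any $H\in\mathcal R$. Choose $H'\in\mathcal R_S$ so that the set $W$ of pairs on which $H$ and $H'$ differ is as small as possible. Decompose $W$ into circuits relative to $H'$. Each circuit meets $S$, since otherwise toggling it would move $H'$ closer to $H$ within $\mathcal R_S$.

Suppose that $2\Delta+2$ consecutive steps of a circuit avoid $S$, starting with step $i$. Among their distinct nodes $v_i,\dots,v_{i+2\Delta+1}$, some $v_j$ differs from $u_i$ and is adjacent to $u_i$ in neither $H$ nor $H'$. Necessarily $j>i$. Toggle the closed alternating trail $u_iv_i\cdots u_jv_ju_i$ in $H'$. The result lies in $\mathcal R_S$. It removes at least three disagreements with $H$ and creates one, a contradiction.

At most $2\Delta|S|$ pairs of $W$ meet $S$, and hence at most that many steps do. Each such step is followed by at most $2\Delta+1$ consecutive steps avoiding $S$. Therefore
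$$|W|\le8\Delta(\Delta+1)|S|.$$
An occurrence of $P$ in only one of $H,H'$ contains both ends of a pair of $W$. In either graph, a given node lies in at most $k\Delta^{k-1}$ occurrences. Thus
$$|f(H)-f(G)|=|f(H)-f(H')|\le k\Delta^{k-1}|W|\le8k\rho(\Delta+1)^{k+1}\nu.$$
This holds for all $H\in\mathcal R$, which proves the upper bound. ☐

*Proof of Corollary 2.* Mark the set $S$ from the preceding proof and all its neighbors. This marks at most $(\Delta+1)\rho\nu$ nodes. The new cells refine the old ones, and each marked node forms its own cell. The new degree constraints thus fix the neighborhood of every node of $S$. All graphs satisfying them lie in $\mathcal R_S$, where $f$ is constant.

Conversely, suppose fewer than $\nu/(\Delta+1)^{\ell-1}$ nodes are marked. Some witness of the family then has no node within distance $\ell-1$ of a mark. Its nodes keep their round-$(\ell-1)$ colors, so it still has imbalance zero and remains a witness. ☐

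*Proof of Theorem 5.* Let $P$ consist of two 4-cycles, each labeled $a,m,b,m$ in cyclic order, whose $a$-nodes are joined by a path with two inner nodes labeled $m$. A $P$-free graph equivalent to $G$ can be verified in polynomial time, so the problem is in coNP.

We reduce from 3-colorability of a graph $\Gamma$ of maximum degree at most four, which is NP-complete (Garey et al., 1976). Build a graph $A$ as follows.

- For each node $u$ of $\Gamma$, take nodes $a_u,b_u,m_{u,1},m_{u,2},m_{u,3}$, labeled by their letters. Join each $m_{u,i}$ to $a_u$ and $b_u$.
- For each edge $uv$ of $\Gamma$ and each $i$, join $m_{u,i}$ to $m_{v,i}$.
- To each of these nodes, attach a pendant path whose nodes carry a fourth label. Use pairwise different lengths $1,2,3,\dots$

The graph $A$ has maximum degree at most seven, and WL gives all its nodes different stable colors. Let $G$ be two disjoint copies of $A$. Its cells are the pairs of corresponding nodes. A member of $\mathcal R$ chooses, for each edge of $A$, either the parallel or the crossed matching between the two cells.

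Let $C_{u,i}$ be the 4-cycle through $a_u$ and $b_u$ that avoids $m_{u,i}$. Call it *even* if an even number of its edges are crossed. The projection from a member of $\mathcal R$ to $A$ preserves labels and is injective on neighborhoods. It therefore maps every copy of $P$ onto
$$C_{u,i}\ \cup\ (a_u,m_{u,i},m_{v,i},a_v)\ \cup\ C_{v,i}$$
for some edge $uv$ of $\Gamma$ and some $i$. There are two copies of $P$ above this subgraph if both cycles are even, and none otherwise.

Every edge of $C_{u,1}\cup C_{u,2}\cup C_{u,3}$ lies in exactly two of the three cycles, so at least one cycle is even. In a $P$-free member of $\mathcal R$, choosing the index of an even cycle at each $u$ gives a proper 3-coloring of $\Gamma$.

Conversely, given a proper coloring $c$, cross exactly the edges $a_um_{u,c(u)}$. Then $C_{u,c(u)}$ is the only even cycle at $u$, and the resulting graph is $P$-free. This proves coNP-hardness.

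Finally, all these cycles are even in $G$, so $G$ maximizes $f$ on $\mathcal R$. Hence $\mathrm{err}_\infty(f,G)=f(G)/2$ if and only if $\Gamma$ is 3-colorable. ☐
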